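# Regret Testing: A Short Proof That Covers All Two-Person Games at Once

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *regret tester* keeps a mixed strategy until occasional experiments suggest that some action would pay noticeably more, and then draws a new strategy at random. Foster and Young showed that two regret testers spend most of their time in approximate Nash equilibrium. We give a short proof that makes no distinction among games. It also shows that one choice of parameters serves for all games of a given size.

## 1 Learning by random search

In this paper we give a new proof of the main theorem of Foster and Young (2004, 2006). The theorem says that regret testing, a rule that uses only a player's own actions and realized payoffs, leads to approximate Nash equilibrium behavior in every finite two-person game.

Any proof has to deal with three issues: i) a satisfied player does not move, so the players may take turns searching without ever reaching equilibrium; ii) strategies lie on a finite grid; iii) regrets are measured with error, so little can be said about a player whose regret is near his tolerance.

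The only proofs we know of are those of Foster and Young.¹ They use five lemmas and three cases. If both players are dissatisfied, the process can jump to an equilibrium. If only one is, he can first move so as to dissatisfy both. This fails when someone has a weakly dominant strategy, so those games get a separate argument that counts revisions over long and short intervals. Games with an almost dominant strategy escape both arguments, and for them the tolerances must be chosen with knowledge of the payoffs.

Related work treats other processes. Germano and Lugosi (2007) let satisfied players search occasionally, which removes the first issue, and obtain convergence in generic $n$-person games. Hart and Mas-Colell (2006) study random search when actions are observed. Closest to our first lemma is the work on *satisficing paths*, along which only dissatisfied players move. Such paths lead to approximate equilibrium in two-person stochastic games (Yongacoglu, Arslan, and Yüksel, 2023) and to exact equilibrium in finite $n$-person games (Yongacoglu, Arslan, Pavel, and Yüksel, 2024). Like us, these authors use continuity arguments, and the second paper applies Nash's theorem to a restricted game. These two results assume exact regrets and a continuum of strategies, so they do not address the second and third issues.

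From Foster and Young we keep the idea of comparing the stationary flows into and out of a state that is rarely left. We add two things. First, we follow paths between *single strategies* rather than between states, and we track how often a strategy's opponent rejects. We then never need to know what a player does near his tolerance. Second, we find the paths by applying Nash's theorem to a game in which one player is offered a bonus. Dominant strategies play no role, and the proof reduces to two lemmas and a balance equation.

¹ All comparisons refer to the version of December 17, 2004.

## 2 Regret testing

Let $G$ be a two-person game with payoffs in $[0,1]$. Player $i$ has $m_i$ actions and a simplex $\Delta_i$ of mixed strategies, and $j$ always denotes his opponent. His payoff is $u_i(x,y)$, *with his own strategy written first*. A *hat* for $i$ holds $h_i$ slips, each labelled with an action. We identify it with a point of $\Delta_i$ whose coordinates are multiples of $1/h_i$, and write $H_i$ for the number of hats.

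Time is divided into days of $s$ periods. Player $i$ has an experimentation rate $\lambda_i>0$ and a tolerance $\tau_i>0$, and he holds one hat $x$ throughout each day.

**Step 1.** In each period he experiments with probability $\lambda_i$, choosing an action uniformly. Otherwise he draws an action from $x$.

**Step 2.** At the end of the day he computes his average payoff $\hat\alpha$ over the periods without an experiment. For each action $a$ he also computes his average payoff $\hat\alpha_a$ over the experiments with $a$.

**Step 3.** If his *measured regret* $\max_a\hat\alpha_a-\hat\alpha$ exceeds $\tau_i$, he *rejects*, and draws tomorrow's hat uniformly from all $H_i$ hats. Otherwise he keeps $x$. Any fixed convention may be used when an average is undefined.

All randomizations are independent. The *behavior* of a player holding $x$ is $\tilde x=(1-\lambda_i)x+\lambda_i(1/m_i,\dots,1/m_i)$. Two behaviors form an $\epsilon$-*equilibrium* if neither player can gain more than $\epsilon$ by deviating. The *state* is the pair of hats, and it follows a Markov chain from day to day. We put
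$$N=H_1H_2,\qquad m=\max(m_1,m_2),\qquad \tau=\min(\tau_1,\tau_2).$$

## 3 The main result

**Theorem 1** *Given $m_1$, $m_2$ and $\epsilon>0$, there are learning parameters with the following property. In every $m_1\times m_2$ game $G$, from every initial state, the behaviors in each sufficiently late period form an $\epsilon$-equilibrium with probability at least $1-\epsilon$.*

**Corollary 1** *With these parameters, the long-run fraction of periods spent in $\epsilon$-equilibrium is almost surely at least $1-\epsilon$.*

Explicit parameters are given in section 3.3.

**Remark 1**

Foster and Young choose the parameters after the game is given. Here they are chosen beforehand, so the statement is stronger. We do not discuss their further theorem on annealing the parameters.

**Remark 2**

We use three standard facts.

- Every finite game has a mixed equilibrium (Nash, 1951).
- The mean of $n$ independent $[0,1]$-valued variables misses its expectation by $\delta$ or more with probability at most $2e^{-2n\delta^2}$ (Hoeffding, 1963).
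- In a finite Markov chain where every state can follow itself, the distribution at time $t$ converges to a stationary distribution. The empirical frequencies converge almost surely to a stationary distribution, possibly a random one (see Kemeny and Snell, 1960).

### 3.1 Paths between strategies

A player's test compares his hat with his opponent's behavior, experiments included. We therefore work with the finite game whose payoffs are $v_i(x,y)=u_i(x,\tilde y)$, and best replies will refer to this game. The *regret* of $x\in\Delta_i$ against $y\in\Delta_j$ is
$$r_i(x,y)=\max_a v_i(a,y)-v_i(x,y).$$
It is continuous, and affine in $x$. Put $b_i=2\tau_i/3$. Call $x$ a *good reply* to $y$ if $r_i(x,y)\le b_i$, and a *bad reply* if $r_i(x,y)\ge 2b_i$. Each threshold is at distance $\tau_i/3$ from the tolerance. A strategy is *settled* if it belongs to a pair of strategies that are good replies to each other.

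For mixed strategies $x$ and $y$ of different players, not necessarily hats, write
$$x\to y\quad\text{if $y$ is a good reply to $x$, or $x$ is a bad reply to $y$.}$$

The idea is as follows. Suppose that a player often rejects while facing $x$. Then he often lands on $y$, and so the pair $(x,y)$ must often be left. If $x\to y$, it is seldom left by his rejection alone, so the other player often rejects while facing $y$. Frequent rejection thus spreads along arrows. It cannot spread to a settled strategy, because a pair of mutual good replies is hardly ever left. It remains to see that a settled strategy is always within reach.

**Lemma 1** *From every strategy there is a path of at most $4m$ arrows to a settled strategy.*

**Proof:** By symmetry we may start from $y_0\in\Delta_2$. Distances are counted in arrows from $y_0$. Let $A_n$ be the set of pure actions of player 1 within distance $n$. Since $A_1$ contains a best reply to $y_0$, the $m_1+1$ sets $A_1\subseteq A_5\subseteq\dots\subseteq A_{4m_1+1}$ are nonempty and cannot all differ. Fix $k\le 4m-3$ with $A_k=A_{k+4}$, and call this set $A$. Then
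$$A\text{ contains every pure best reply to any $y\in\Delta_2$ within distance }k+3. \tag{1}$$

Let $g(y)=\max_{a\in A}r_1(a,y)$. If $g(y)\ge2b_1$, then $a\to y$ for some $a\in A$, so $y$ is within distance $k+1$. If $g\geq 2b_1$ everywhere, we can therefore reach player 2's part of a Nash equilibrium of $(v_1,v_2)$, and we are done. Otherwise there is a $y_1$ within distance $k+1$ such that
$$g(y_1)\le 2b_1. \tag{2}$$
Indeed, either $y_0$ will do, or the intermediate value theorem gives a point where $g=2b_1$. Let $c$ be a pure best reply to $y_1$. By (1), $c\in A$.

Now consider the following finite game. Player 1 chooses an action $a\in A$. He either plays $a$, or accepts a bonus of $b_1$ and plays $\frac12a+\frac12c$. Player 2 chooses any action. Apart from the bonus, the payoffs are $v_1$ and $v_2$.

Take a Nash equilibrium of this game, and let $x$ and $y$ be the resulting distributions over the original actions. Then $y$ is a best reply to $x$, and
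$$v_1(x,y)+b_1\ \ge\ \max_{a\in A}v_1(a,y). \tag{3}$$

If player 1 sometimes declines the bonus and plays $a$, then $v_1(a,y)\ge\frac12v_1(a,y)+\frac12v_1(c,y)+b_1$. Hence $r_1(c,y)\ge2b_1$, and so $c\to y$.

If he always accepts, then $x=\frac12x'+\frac12c$ with $x'$ supported on $A$. By (2), $r_1(x,y_1)=\frac12r_1(x',y_1)\le b_1$, and so $y_1\to x\to y$.

Either way $y$ is within distance $k+3\le4m$. Now (1) and (3) show that $x$ is a good reply to $y$, so $y$ is settled. $\square$

### 3.2 True versus measured regret

Next we check that rounding and sampling together rarely change a regret by as much as $\tau_i/3$. Put
$$\eta=\max_i\ 2(m_i+1)\exp\left(-\frac{s\lambda_i\tau_i^2}{1225\,m_i}\right).$$

**Lemma 2** *Suppose that $\tau_i,\lambda_i\le1/2$ and $h_i\ge3m_i/\tau$ for both players. Then each strategy $x$ can be rounded to a hat $[x]$, with $[x]=x$ if $x$ is a hat, so that on any day when $i$ holds $[x]$ and $j$ holds $[y]$:*

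1. *if $x$ is a good reply to $y$, then $i$ rejects with probability at most $\eta$;*
2. *if $x$ is a bad reply to $y$, then $i$ rejects with probability at least $1-\eta$.*

**Proof:** Give each action $a$ a total of $\lfloor h_ix_a\rfloor$ slips. The remainders sum to an integer $k<m_i$. Give one more slip to each of the $k$ actions with the largest remainders. The other remainders sum to at most $(m_i-k)k/m_i\le m_i/4$, so the probability mass moved is at most $m_i/(4h_i)\le\tau/12$. In particular,
$$\text{rounding one strategy changes $v_1$ and $v_2$ by at most $\tau/11$, whatever the other strategy.} \tag{4}$$
Rounding $x$ affects one term of the regret and rounding $y$ affects both. Hence $r_i([x],[y])$ is within $3\tau_i/11$ of $r_i(x,y)$.

Consider one of the $m_i+1$ averages in Step 2. Each period contributes to it independently with some probability $\kappa\ge\lambda_i/m_i$. Given which periods contribute, the payoffs in them are independent, with mean $v_i(a,[y])$ for $\hat\alpha_a$ and $v_i([x],[y])$ for $\hat\alpha$. Let $n$ be the number of these periods and let $\delta=\tau_i/35$. By Hoeffding's inequality, the probability that the average is undefined or misses its mean by $\delta$ or more is at most
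$$2E\,e^{-2n\delta^2}=2\left(1-\kappa(1-e^{-2\delta^2})\right)^s\le2e^{-s\kappa\delta^2}.$$
Here we used $1-e^{-2t}\ge t$ for $0\le t\le1/2$.

So with probability at least $1-\eta$, all the averages are within $\delta$ of their means. The measured regret then differs from $r_i(x,y)$ by at most $3\tau_i/11+2\tau_i/35<\tau_i/3$, which gives both claims. $\square$

### 3.3 Choosing the learning parameters

We may assume that $\epsilon<1$. For $i=1,2$ let
$$\tau_i\le\frac\epsilon2,\qquad \lambda_i\le\frac\epsilon3,\qquad h_i\ge\frac{3m_i}{\tau},\qquad s\ge\frac{10^4m^2}{\lambda_i\tau_i^2}\ln\frac{2N}{\epsilon}. \tag{5}$$

**Theorem 1 (explicit form)** *Theorem 1 and Corollary 1 hold for all parameters satisfying (5).*

**Proof:** Every state can follow itself, since a rejected hat may be drawn again. By Remark 2 it suffices to show that every stationary distribution $\pi$ gives probability less than $\epsilon$ to the states whose behaviors are not an $\epsilon$-equilibrium.

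Draw today's state from $\pi$. For $x\in\Delta_i$ and $y\in\Delta_j$ define
$$w(x)=P(\text{$i$ holds $[x]$ and $j$ rejects}),$$
$$f(x,y)=P(\text{the hats are $[x]$ and $[y]$, and someone rejects}).$$

The hats are as likely to be $[x]$ and $[y]$ tomorrow as today, and these two events coincide when nobody rejects. Hence $f(x,y)$ is also the probability that someone rejects today and the hats are $[x]$ and $[y]$ *tomorrow*.

Whenever $i$ holds $[x]$ and $j$ rejects, $j$ draws $[y]$ with probability $1/H_j$. Meanwhile $i$ either keeps $[x]$ or draws it again with probability $1/H_i$. Therefore
$$w(x)\le Nf(x,y)\qquad\text{for all }x,y. \tag{6}$$

If $x$ and $y$ are good replies to each other, then $f(x,y)\le2\eta$ by Lemma 2. If $x\to y$, then one or the other part of Lemma 2 shows that, with hats $[x]$ and $[y]$, the probability that $j$ rejects and $i$ does not is at most $\eta$. In that case $f(x,y)\le w(y)+\eta$. Thus (6) gives
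$$w(x)\le2N\eta\ \text{ if $x$ is settled},\qquad w(x)\le N(w(y)+\eta)\ \text{ if }x\to y.$$
By induction, $w(x)\le(2N)^{n+1}\eta$ whenever $n$ arrows lead from $x$ to a settled strategy. By Lemma 1, $w\le(2N)^{4m+1}\eta$ everywhere.

Finally, consider a state $z$ whose behaviors are not an $\epsilon$-equilibrium. Some player $i$, holding $x$ against $y$, has $r_i(\tilde x,y)>\epsilon$. Then $r_i(x,y)>\epsilon-\lambda_i\ge2b_i$, so $x$ is a bad reply to $y$, and Lemma 2 gives $\pi(z)\le w(y)+\eta$. There are at most $N$ such states, so their total probability is at most $(2N)^{4m+2}\eta$.

Since $m_i\le N$, we have $2(m_i+1)\le(2N)^2$. The bound on $s$ then gives $\eta\le(2N)^2(\epsilon/2N)^{8m}$. The total is therefore at most $\epsilon^{8m}<\epsilon$. $\square$

## 4 Comparison with the original bounds

The proof is complete, and it remains only to compare (5) with the explicit form of Foster and Young's theorem. Their conditions (20)–(23) are
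$$\tau_i\le\frac{\epsilon^2}{48},\qquad\lambda_i\le\frac{\tau_i}{16},\qquad h_i\ge\frac{8\sqrt{m_i}}{\tau},\qquad s\ge\frac{8000(H_1+H_2)^3(m_1+m_2)^2}{\epsilon\lambda_i\tau_i^2}. \tag{7}$$
They also exclude games with $0<d(G)<\sqrt{48\max_i\tau_i}$. Here $d(G)$ is the least $\delta$ for which some player has a strategy that is within $\delta$ of optimal against every opposing strategy.

We exclude no games. Their conditions on $\tau_i$, $\lambda_i$ and $s$ imply ours, the last because $\ln(2N/\epsilon)\le2N/\epsilon\le(H_1+H_2)^2/(2\epsilon)$. Their condition on $h_i$ implies ours when $m_i\le7$. For general $m_i$ it needs a correction. The estimate $\sqrt{m_i}/h_i$ behind it bounds the Euclidean rounding error, whereas payoffs respond to the total mass moved.

**Proposition 1** *There is a game that is not excluded, and there are parameters satisfying (7) with $\epsilon=1/5$, such that behavior is never an $\epsilon$-equilibrium.*

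**Proof:** We use a familiar type of game in which small supports do badly (compare Althöfer, 1994). Take $\tau_i=\epsilon^2/48$ and $\lambda_i=\tau_i/16$. Take $m_1$ even and so large that $h_1=\lceil8\sqrt{m_1}/\tau\rceil\le m_1/2$. Player 1 hides in one of $m_1$ places, and player 2 searches any half of them. Player 2 wins if he finds player 1, and otherwise player 1 wins. The winner gets 1 and the loser gets 0. Choose $h_2$ and $s$ to satisfy (7).

Every strategy of either player earns at most $1/2$ against some opposing action, against which a best reply earns 1. So $d(G)\ge1/2$, and the game is not excluded.

Each hat of player 1 names at most half of the places. In any state, therefore, player 2 could earn at least $1-\lambda_1$ by deviating, and player 1 could earn at least $1/2$. Their payoffs sum to 1, so their possible gains sum to at least $1/2-\lambda_1>2\epsilon$. $\square$

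A logarithmic factor in the opponent's number of actions repairs the original bound.

**Proposition 2** *For either player or both, the condition on $h_i$ in (5) may be replaced by $h_i\ge8\sqrt{m_i\ln(4m_j)}/\tau$.*

**Proof:** The hat size was used only to obtain (4). We round by sampling, as in Althöfer (1994). In the proof of Lemma 2 there is nothing to round if $k=0$. Otherwise label the last $k$ slips independently, with probabilities proportional to the remainders, so that $E[x]=x$.

Fix one of $v_1,v_2$ and an action of player $j$. The resulting change in payoff, multiplied by $h_i$, is a sum of $k$ independent $[0,1]$-valued variables minus its expectation. Put $t=\sqrt{m_i\ln(4m_j)/2}$. Since $k<m_i$, this quantity has absolute value $t$ or more with probability at most $2e^{-2t^2/k}<1/(2m_j)$.

There are $2m_j$ such quantities, so some labelling makes every change smaller than $t/h_i\le\tau/(8\sqrt2)<\tau/11$. By linearity the same bound holds against mixed strategies, which is (4). $\square$
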